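# Under Subexponential LWE, Exact GLM-Based Conditional Independence Tests Become Intractable Near $(\log n)^3$ Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Ankan and Textor test conditional independence (CI) of categorical and ordinal variables using residuals from generalized linear models (GLMs). Their test is fast and asymptotically calibrated. We ask how far this calibration can be made exact, for fixed numbers of levels and sample size $n$. Call a test *exact* if its size equals $\alpha$ throughout the GLM null. Call it *efficient* if its rejection probability can be reproduced at polynomial cost, up to $o(1)$, on every dataset.

For $o((\log n/\log\log n)^3)$ binary conditioning variables, we construct an exact, efficient and symmetric test. When the conditional probabilities are bounded away from zero, it has the local power of the residual test with known probabilities. Conversely, assume that learning with errors (LWE) has the subexponential hardness suggested by known algorithms. Then every exact efficient test has asymptotic power at most $\alpha$ on every efficiently simulable Bayesian network with $(\log n)^{3+\varepsilon}$ noisy conditioning variables, however strong the dependence. For categorical data, the same threshold holds for conservative tests that condition on the sufficient statistics.

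## Introduction

A significance level should hold at the sample size we actually have. For a discrete CI statement $X\perp\!\!\!\perp Y\mid Z$, the usual way to ensure this is to permute within strata of $Z$. But if $Z$ consists of $d\ge(2+\varepsilon)\log_2n$ independent fair bits, then with high probability no stratum has two rows to permute.

Ankan and Textor (2023) avoid strata by fitting probability models and applying a Hotelling test to products of residuals. They ask for a test that is simple, symmetric, computationally efficient, calibrated and powerful. Their benchmark for calibration is a rejection rate equal to the nominal level, which they prove in the limit for fixed $d$. It is natural to seek an exact version of their GLM test that keeps its speed and power.

We locate the point at which this becomes impossible. For the network in their discrimination experiment, our results are as follows.

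| Conditioning variables | Result | Hardness assumption |
|---|---|---|
| $d=o((\log n/\log\log n)^3)$ | An exact efficient test has the local power of the residual test. | None |
| $d\ge(\log n)^{3+\varepsilon}$ | Every exact efficient test has power at most $\alpha+o(1)$, at any effect size. | Subexponential LWE |
| $d=n^{o(1)}$ | Without a time limit, an exact test has the local power of the residual test. | None |

The third line shows that the obstacle is computational. An exact test must adjust for any variable that is additively encrypted in $Z$, including $(X,Y)$ itself. To have power, it must therefore rule out such an encryption. Lattice reduction can do this up to about $(\log n)^3$ variables, and under our assumption no efficient method can go further.

Two qualifications apply throughout. Our algorithm reproduces an exact test up to an error that vanishes uniformly over all datasets, not with zero error. Also, the lower bound does not cover tests that are merely asymptotically calibrated or unconditionally conservative, so it does not invalidate the original test.

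## Background & related work

Let $X$ and $Y$ have levels $0,\dots,k-1$ and $0,\dots,r-1$, with $k,r\ge2$ and $\alpha\in(0,1)$ fixed. The conditioning variables are dummy-coded as $Z\in\{0,1\}^d$, and $\tilde z=(1,z)$. The data $(\mathbf x,\mathbf y,\mathbf z)$ consist of $n$ i.i.d. rows. Write $p_a(z)=P(X=a\mid Z=z)$. The models for categorical and ordinal $X$ are, respectively,

$$p_a(z)\propto e^{\mu_a+\theta_a\cdot z},\qquad \operatorname{logit}P(X>a\mid Z=z)=\mu_a+\theta\cdot z,$$

with decreasing intercepts in the second case. The *GLM null* says that $X\perp\!\!\!\perp Y\mid Z$ and that each of $X,Y$ follows its model. The coefficients and the distribution of $Z$ on its range are arbitrary.

For ordinal $X$, the residual of Li and Shepherd (2012) is $R_X=\sum_{a<X}p_a(Z)-\sum_{a>X}p_a(Z)$. For categorical $X$, it is $R_X=(\mathbb I(X=a)-p_a(Z))_{a\ge1}$. Let $\nu$ be the dimension of $R_X\otimes R_Y$ and $\Sigma$ its covariance. The three statistics of Ankan and Textor are Hotelling statistics for the mean of this vector. We write $\phi^Q$ for their level-$\alpha$ chi-square test computed with the true probabilities.

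A test is a rejection probability $\phi(\mathbf x,\mathbf y,\mathbf z)\in[0,1]$. We use three properties.

1. It is **exact** (classically, *similar*) if $\mathbb E\phi=\alpha$ throughout the GLM null.
2. For categorical $X,Y$, it is **conditionally valid** if $\mathbb E[\phi\mid\mathbf z,T]\le\alpha$ under that null. Here $T$ lists the sufficient statistics $\sum_i\mathbb I(x_i=a)\tilde z_i$ and $\sum_i\mathbb I(y_i=b)\tilde z_i$.
3. A sequence of tests is **efficient** if there are randomized circuits of size $n^{O(1)}$ whose rejection probability is within $o(1)$ of $\phi$, uniformly over all datasets.

Shuffling the rows preserves these properties and the power, so we assume that tests ignore row order.

Earlier work falls into three groups. First, *exact conditional tests* for logistic models enumerate or sample datasets with the observed $T$ (Rosenbaum 1984; Mehta and Patel 1995; Diaconis and Sturmfels 1998). They do not directly handle the proportional odds model, which has no comparable sufficient statistic. Counting tables and constructing Markov bases are known to be difficult in the worst case (Dyer, Kannan, and Mount 1997; De Loera and Onn 2006). Those results leave open whether some other exact test is fast and has power on typical data.

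Second, *approximate tests* (Shah and Peters 2020; Barber and Janson 2022) control the unconditional size up to a vanishing error under regularity conditions.

Third, *average-case hardness* is known for certifying properties of random designs (Wang, Berthet, and Plan 2016) and, from lattices, for several learning problems (Bruna et al. 2021). Closest to our lower bound, Vafa and Vaikuntanathan (2025) derive a $\log^3$ barrier for number partitioning from a similar subexponential assumption. We are not aware of an earlier average-case lower bound for all similar tests, or of a matching algorithm.

## Limits of exact tests

### Concealed data

Put $\kappa=\max(k,r)$, and call the sets $\{i:(x_i,y_i)=(a,b)\}$ *cells*. We say that $\mathbf z$ **conceals** $(\mathbf x,\mathbf y)$ if every $\Delta\in\{-\kappa,\dots,\kappa\}^n$ with $\sum_i\Delta_iz_i=0$ sums to zero over each cell.

**Proposition 1.** *If $\mathbf z$ conceals $(\mathbf x,\mathbf y)$, then $\phi(\mathbf x,\mathbf y,\mathbf z)=\alpha$ for every exact test, and $\phi(\mathbf x,\mathbf y,\mathbf z)\le\alpha$ for every conditionally valid test.*

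*Proof.* The Appendix shows that an exact test stays exact when the cell is added to both models as a confounder. This confounder can explain all the data. ∎

### Lower bound

An LWE sample (Regev 2009) with dimension $\lambda$ and prime modulus $q$ is a pair $(a,\;a\cdot s+e \bmod q)$. The vector $a\in\mathbb Z_q^\lambda$ is uniform, the secret $s$ is uniform and shared by all samples, and $e$ is a rounded $N(0,\lambda)$ variable. The task is to distinguish such samples from uniform ones. We consider two assumptions about classical circuits.

* **Polynomial LWE.** For $q\le\lambda^{O(1)}$, circuits of size $\lambda^{O(1)}$ have advantage $o(1)$.
* **Subexponential LWE.** For every $\gamma<1/2$ and $q\le2^{\lambda^\gamma}$, circuits of size $2^{\lambda^\gamma}$ have advantage $o(1)$.

For comparison, known lattice attacks at $q=2^{\lambda^\gamma}$ take time about $2^{\lambda^{1-\gamma}}$.

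A sequence of discrete Bayesian networks containing $X,Y,Z$ is *simulable* if it has $n^{O(1)}$ nodes, each of which can be sampled given its parents, to total variation error $2^{-n}$, by a circuit of size $n^{O(1)}$. Hidden nodes are allowed. A node is *$\delta$-noisy* if, whatever its parents' values, none of its values has probability above $1-\delta$.

**Proposition 2.** *Fix $\delta,\varepsilon>0$. Let the data come from simulable networks in which $D$ of the conditioning variables are $\delta$-noisy. Assume either*

*(a) subexponential LWE and $D\ge(\log n)^{3+\varepsilon}$, or*

*(b) polynomial LWE and $D\ge n^\varepsilon$.*

*Then every efficient test that is exact or conditionally valid satisfies $\limsup_n\mathbb E\phi\le\alpha$.*

*Proof.* The Appendix turns uniform samples into data from the network, and LWE samples into concealed data. ∎

The reduction uses the additivity of Regev's encryption, as do the lossy functions of Peikert and Waters (2008). It embeds ciphertexts by rejection sampling, an idea from steganography (Hopper, Langford, and von Ahn 2002).

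## Test development

### Residual

We first split the residuals into binary logistic pieces. A *contrast* $c=(A_1,A_0)$ is a pair $(\{a\},\{b\})$ with $a\ne b$ for a categorical variable, or $(\{>a\},\{\le a\})$ with $a\le k-2$ for an ordinal one. In both cases, $\rho_c(z)=P(X\in A_1\mid X\in A_1\cup A_0,Z=z)$ has an affine logit. Moreover,

$$R_X=\sum_c w_c(Z)\,\mathbb I(X\in A_1\cup A_0)\,\big(\mathbb I(X\in A_1)-\rho_c(Z)\big).\tag{1}$$

For ordinal $X$, take $w_c=p_a+p_{a+1}$. Both sides then have conditional mean zero and the same increments in $X$. For categorical $X$, let $w_{(a,b)}$ equal $p_a+p_b$ in coordinate $a$ and zero elsewhere (so it is zero if $a=0$). That contrast contributes $p_b\mathbb I(X=a)-p_a\mathbb I(X=b)$, and summing over $b$ gives (1).

### Certificate

Consider a set $I$ of rows, with $n/\log n\le|I|\le n$, carrying binary responses $\xi_i$. Under any logistic model, given $t=\sum_{i\in I}\xi_i\tilde z_i$, the vector $\xi$ is uniform on the *fiber* of all binary vectors with this sum.

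Put $N_0=(d+\lceil\log n\rceil)^2$ and $N=N_0^3$. Form $\lfloor|I|/N\rfloor$ disjoint groups of $N$ consecutive rows of $I$. A **certificate** has two parts.

* **(C1)** A vector $h$ whose fitted values $\hat\rho_i=\operatorname{logit}^{-1}(h\cdot\tilde z_i)$ satisfy $\|\sum_i\hat\rho_i\tilde z_i-t\|_2\le1$ and $\hat\rho_i(1-\hat\rho_i)\ge n^{-0.01}$.
* **(C2)** For each group and each unit vector $e_j\in\mathbb Z^{d+1}$, integers $u_i$ indexed by the group, with $\sum_iu_i\tilde z_i=e_j$ and $\|u\|_2\le n^{0.04}$.

**Proposition 3.** *Let $d=n^{o(1)}$. Given a certificate, numbers $|a_i|\le\log^2n$, and $\xi$ uniform on the fiber, we have uniformly*

$$\mathbb E\sin\Big(n^{-1/2}\sum_{i\in I}a_i(\xi_i-\hat\rho_i)\Big)=O(n^{-1/6}).$$

*Proof.* The Appendix uses Fourier inversion, following Barvinok and Hartigan (2010), who also assume integer solutions of the kind in (C2). ∎

Call $Z$ *$\delta$-spread* if each coordinate, given all the others, takes each of its two values with probability at least $\delta$.

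**Proposition 4.** *Let $d=n^{o(1)}$ and fix $\delta>0$. There is a deterministic search, with input $(z_i)_{i\in I}$ and $t$ only, that has the following properties.*

*(a) Suppose the rows are i.i.d., $Z$ is $\delta$-spread, and $\rho(z)=P(\xi=1\mid Z=z)\in[\delta,1-\delta]$ has an affine logit. Then, with probability tending to one, it returns a certificate whose fit satisfies $\sup_z|\hat\rho(z)-\rho(z)|\le n^{-1/3}$.*

*(b) If $d=o((\log n/\log\log n)^3)$, it takes time $n^{O(1)}$ on every input.*

*Proof.* The Appendix applies lattice reduction in a sliding window. The window size balances two errors, as in standard lattice attacks (Micciancio and Regev 2009). ∎

### Test statistic

Fibers let us center each contrast exactly. For ordinal data, however, the joint distribution of different contrasts still depends on unknown parameters. The next result produces an exact test from centering alone. Sines of vectors are taken coordinatewise.

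**Proposition 5.** *Fix integers $\nu,m$ and $C,\epsilon>0$. There is $\tau>0$ such that, for all large $L$, some Lipschitz function $H:([-2m\tau,2m\tau]^\nu)^L\to[0,1]$ has these properties.*

*(a) $\mathbb EH(U_1,\dots,U_L)=\alpha$ whenever the $U_b$ are independent and centered.*

*(b) Let $(G_{b1},\dots,G_{bm})$, $b\le L$, be i.i.d. tuples of jointly Gaussian centered $\nu$-vectors with $\operatorname{Cov}(\sum_cG_{bc})=\mathrm{Id}/L$ and $\mathbb E\|G_{bc}\|^2\le C/L$. Put $U_b=\sum_c\tau\sin(G_{bc}/\tau)$ and $G=\sum_{b,c}G_{bc}$. Then*

$$\mathbb E\big|H(U_1,\dots,U_L)-\mathbb I(\|G\|^2>\chi^2_{\nu,1-\alpha})\big|\le\epsilon.$$

*Proof.* The Appendix hedges the indicator with a bounded martingale, as in the game-theoretic central limit theorem of Shafer and Vovk (2001). ∎

Let $m$ be the number of contrasts of $X$. Our test has four steps.

1. Split the rows into a pilot block and $L$ further blocks, each of size $\lfloor n/(L+1)\rfloor$. Let $n'$ be the total size of the $L$ blocks.
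2. Fit all contrasts of $X$ and $Y$ on the pilot using Proposition 4. These fits give plug-in estimates $\hat w_c$, $\hat R_X$ and $\hat R_Y$. Let $\hat\Sigma$ be the pilot second moment of $\hat R_X\otimes\hat R_Y$. Set $\hat a_{ic}=\hat\Sigma^{-1/2}(\hat w_c(z_i)\otimes\hat R_{y_i})$, or zero if this is undefined or has norm above $\log n$.
3. For block $b$ and contrast $c$, let $I$ be the rows of the block with $x_i\in A_1\cup A_0$, and let $\xi_i=\mathbb I(x_i\in A_1)$. Search for a certificate. If one is found, put
$$V_{bc}=n'^{-1/2}\sum_{i\in I}\hat a_{ic}(\xi_i-\hat\rho_i).$$
4. Reject with probability $H(U_1,\dots,U_L)$, where
$$U_b=\sum_{c\text{ certified}}\tau\big(\sin(V_{bc}/\tau)-\mathbb E_{\text{fiber}}\sin(V_{bc}/\tau)\big).\tag{2}$$

Finally, we average over row orders and over exchanging $X$ with $Y$.

**Proposition 6.** *Fix $\delta>0$ and let $d=n^{o(1)}$. For any combination of categorical and ordinal $X,Y$, this construction, with $\epsilon\to0$ slowly, gives symmetric exact tests $\phi$ with the following properties.*

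*(a) $\mathbb E|\phi-\phi^Q|\to0$ along every sequence of GLM nulls in which $Z$ is $\delta$-spread and all category probabilities given $Z$ are at least $\delta$. The same holds along alternatives contiguous to such a sequence.*

*(b) If $d=o((\log n/\log\log n)^3)$, the tests are efficient. For categorical $X,Y$, there are then also polynomial-size circuits that are themselves conditionally valid and satisfy (a).*

*Proof.* The details are in the Appendix. The fiber averages in (2) make the test exact, and the certificates guarantee that they are too small to need computing. ∎

## Applications

**Discrimination.** Ankan and Textor simulate independent fair bits $Z_1,\dots,Z_d$, logistic edges $Z_1\to X$ and $Z_1\to Y$, and an optional edge $X\to Y$. Keep the first two effects fixed. If the third is of order $n^{-1/2}$, Proposition 6 applies. Proposition 2 applies whatever its size. Under subexponential LWE, the threshold for this experiment is therefore $d=(\log n)^{3+o(1)}$.

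**Model testing.** Monte Carlo tests that run a Markov chain on datasets with the observed $T$ can be made conditionally valid whether or not the chain mixes (Besag and Clifford 1989). Under the assumptions of Proposition 2, no polynomial-time choice of moves and statistic lets such a test reject a false implied CI with probability above $\alpha+o(1)$.

## Conclusion

Under our positivity conditions, the residual approach can be made exact at polynomial cost and with no loss of local power for almost $(\log n)^3$ conditioning variables. This includes the proportional odds model. Under subexponential LWE, no exact test improves the exponent $3$.

The construction is meant to locate this threshold, and we do not claim that it is practical. We leave open the lower-order factors, and whether the same range is attainable by an algorithm whose own size equals $\alpha$ with no error at all.

## References

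Ankan, A.; and Textor, J. 2023. A simple unified approach to testing high-dimensional conditional independences for categorical and ordinal data. *AAAI*. arXiv:2206.04356.

Babai, L. 1986. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6.

Barber, R. F.; and Janson, L. 2022. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics*, 50.

Barvinok, A.; and Hartigan, J. A. 2010. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics*, 45.

Besag, J.; and Clifford, P. 1989. Generalized Monte Carlo significance tests. *Biometrika*, 76.

Bruna, J.; Regev, O.; Song, M. J.; and Tang, Y. 2021. Continuous LWE. *STOC*.

De Loera, J. A.; and Onn, S. 2006. Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation*, 41.

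Diaconis, P.; and Sturmfels, B. 1998. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26.

Dyer, M.; Kannan, R.; and Mount, J. 1997. Sampling contingency tables. *Random Structures & Algorithms*, 10.

Hopper, N.; Langford, J.; and von Ahn, L. 2002. Provably secure steganography. *CRYPTO*.

Kannan, R.; and Bachem, A. 1979. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM Journal on Computing*, 8.

Li, C.; and Shepherd, B. E. 2012. A new residual for ordinal outcomes. *Biometrika*, 99.

Mehta, C. R.; and Patel, N. R. 1995. Exact logistic regression: theory and examples. *Statistics in Medicine*, 14.

Micciancio, D.; and Regev, O. 2009. Lattice-based cryptography. In *Post-Quantum Cryptography*. Springer.

Peikert, C.; and Waters, B. 2008. Lossy trapdoor functions and their applications. *STOC*.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56.

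Rosenbaum, P. R. 1984. Conditional permutation tests and the propensity score in observational studies. *JASA*, 79.

Schnorr, C. P. 1987. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoretical Computer Science*, 53.

Shafer, G.; and Vovk, V. 2001. *Probability and Finance: It's Only a Game!* Wiley.

Shah, R. D.; and Peters, J. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

Vafa, N.; and Vaikuntanathan, V. 2025. Symmetric perceptrons, number partitioning and lattices. *STOC*.

Wang, T.; Berthet, Q.; and Plan, Y. 2016. Average-case hardness of RIP certification. *NeurIPS*.

## Appendix: Proofs of propositions

In asymptotic arguments, $n$ is taken sufficiently large.

### Proof for proposition 1

Let $\phi$ be exact. For fixed coefficients, $F(\mathbf z)=\mathbb E[\phi\mid\mathbf z]-\alpha$ is symmetric in the rows. The homogeneous polynomial $\sum_{\mathbf z}F(\mathbf z)\prod_iP_Z(z_i)$ vanishes for every distribution $P_Z$. Comparing coefficients gives $F\equiv0$.

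Now fix a design $\mathbf z$ that conceals $(\mathbf x,\mathbf y)$, and fix the intercepts. Stack the slope vectors of both models as the rows of a matrix $\Theta$. Let $\Psi(\eta_1,\dots,\eta_n)$ be the mean of $\phi(\cdot,\cdot,\mathbf z)-\alpha$ when the responses in row $i$ are generated with an arbitrary vector $\eta_i$ in place of $\Theta z_i$.

In either model, the category probabilities have a common positive denominator. Their numerators are polynomials of degree at most $\kappa$ in each exponentiated coordinate of $\eta_i$. Hence $\Psi$ is a positive function times

$$\sum_{v}C_v\exp\Big(\sum_iv_i\cdot\eta_i\Big),\tag{3}$$

where $v=(v_1,\dots,v_n)$ ranges over arrays with entries in $\{0,\dots,\kappa\}$.

Put two arrays in the same class if they have the same matrix $\sum_iv_iz_i^\top$. Expression (3) vanishes at $\eta_i=\Theta z_i$ for every $\Theta$. Distinct exponentials are linearly independent, so the $C_v$ sum to zero over each class.

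If $v$ and $v'$ are in the same class, concealment applies to each coordinate of $v-v'$. Thus $v$ and $v'$ have equal sums over each cell. If $\eta_i$ depends only on the cell of $i$, the exponential in (3) is therefore constant on each class, and $\Psi=0$. This holds for all intercepts.

For categorical $X$, take zero intercepts, and let the predictor of level $a$ in row $i$ be $s\,\mathbb I(a=x_i)$. For ordinal $X$, take $\mu_a=-(2a+1)s$ and predictor $2sx_i$. Do the same for $Y$. As $s\to\infty$, the responses equal $(\mathbf x,\mathbf y)$ with probability tending to one. Hence $\phi(\mathbf x,\mathbf y,\mathbf z)=\alpha$.

For the second claim, suppose $(\mathbf x',\mathbf y')$ has the same $T$ as $(\mathbf x,\mathbf y)$. Apply concealment to $\Delta_i=\mathbb I(x_i'=a)-\mathbb I(x_i=a)$. On cells with $x_i=a$, it forces $x'_i=a$. Thus $\mathbf x'=\mathbf x$, and likewise $\mathbf y'=\mathbf y$. The conditional distribution is a point mass, so $\phi(\mathbf x,\mathbf y,\mathbf z)\le\alpha$. ∎

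### Proof for proposition 2

**Parameters.** Put $M=\kappa n^2+1$ and choose a prime $q$ between $M^{kr+1}$ and $2M^{kr+1}$. Let

$$\ell=\lceil\delta^{-1}\log(qn^8)\rceil=O(\log n),\qquad\lambda=\min(n,\lfloor D/\ell\rfloor)-1.$$

Number the values of $(X,Y)$ from $1$ to $kr$. Cut a topological order of the network into $\lambda+1$ stretches, each containing $\ell$ noisy conditioning variables, followed by the remaining nodes. Let $z^{(j)}$ be the dummy coordinates of those $\ell$ variables in stretch $j$. Draw independent uniform vectors $g_j$ over $\mathbb Z_q$ once, and define the linear map $f(z)=(g_j\cdot z^{(j)})_{j\le\lambda+1}\in\mathbb Z_q^{\lambda+1}$.

**Distinguisher.** For each of $n^2$ input samples $(a,b)$, do the following.

1. Draw $t$ uniformly from $\{1,\dots,kr\}$, and put $c=(a,b+M^t)$.
2. For $j=1,\dots,\lambda+1$, simulate stretch $j$ repeatedly, given the earlier stretches, until $g_j\cdot z^{(j)}=c_j$. If $qn^4$ attempts fail, stop and output $0$.
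3. Simulate the remaining nodes. Keep the row if its $(X,Y)$ has number $t$.

If fewer than $n$ rows are kept, output $0$. Otherwise run the test's circuit on the first $n$ kept rows, and output $1$ if it rejects.

This circuit has size $n^{O(1)}$, and $q=n^{O(1)}$. In case (b), both are polynomial in $\lambda$. In case (a), choose $\gamma<1/2$ with $\gamma(2+\varepsilon)>1$. Both are then at most $2^{\lambda^\gamma}$. In either case, the advantage is $o(1)$.

**Uniform input.** Here $c$ is uniform and independent of $t$. The sampling errors of $2^{-n}$ total $o(1)$, so we ignore them.

Consider an ideal procedure that draws $c_j$ from the distribution $\mathsf P$ of $g_j\cdot z^{(j)}$ given $g_j$ and the earlier stretches, and allows unlimited attempts. It generates each row exactly from the network, independently of $t$ and the $g_j$.

Given the earlier stretches, each value of $z^{(j)}$ has probability at most $(1-\delta)^\ell\le1/(qn^8)$. Two distinct values have the same product with $g_j$ with probability $1/q$. Therefore

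$$\mathbb E_{g_j}\sum_u\mathsf P(u)^2\le\frac1q+\frac1{qn^8}.$$

By Cauchy–Schwarz, the expected total variation distance of $\mathsf P$ from uniform is at most $n^{-4}$. (This is the leftover hash lemma.) The ideal procedure exceeds the attempt limit with probability $\sum_u\mathsf P(u)(1-\mathsf P(u))^{qn^4}\le n^{-4}$. There are at most $n^3$ steps, so the real and ideal procedures can be coupled to agree with probability at least $1-2/n$.

An ideal row is kept with probability $1/(kr)$, independently of its value. The kept rows are thus i.i.d. from the network, and at least $n$ are kept with probability tending to one. The output is $1$ with probability $\mathbb E\phi+o(1)$.

**LWE input.** Since $\lambda\le n$, all errors satisfy $|e_i|\le n$ except with probability $2n^2e^{-n/2}$. Suppose this holds and $n$ rows are kept. Each satisfies

$$f(z_i)=(a_i,\;a_i\cdot s+e_i+M^{t_i}),$$

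where $t_i$ is the number of its cell. Let $|\Delta_i|\le\kappa$ and $\sum_i\Delta_iz_i=0$. Linearity of $f$ gives $\sum_i\Delta_ia_i\equiv0$, and then

$$u_0+\sum_{t=1}^{kr}u_tM^t\equiv0\pmod q,\qquad u_0=\sum_i\Delta_ie_i,\quad u_t=\sum_{i:t_i=t}\Delta_i.$$

All of $u_0,\dots,u_{kr}$ have absolute value at most $M-1$. The left side therefore has absolute value below $q$ and is zero as an integer. Reducing successively modulo $M$ shows that every $u_t$ is zero.

So the data are concealed. By Proposition 1, the output is $1$ with probability at most $\alpha+o(1)$. Comparing the two inputs proves the claim. ∎

### Proof for proposition 3

Write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer, and let $\omega\in[-\frac12,\frac12]^{d+1}$. In each group, (C2) gives $\omega_j=\sum_iu_i\,\omega\cdot\tilde z_i$ with integer $u_i$. By Cauchy–Schwarz, $\omega_j^2\le n^{0.08}\sum_{i\in\text{group}}\|\omega\cdot\tilde z_i\|_{\mathbb T}^2$. There are $n^{1-o(1)}$ groups, so

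$$\sum_{i\in I}\|\omega\cdot\tilde z_i\|_{\mathbb T}^2\ge n^{0.91}\|\omega\|_\infty^2.\tag{4}$$

By homogeneity, $\sum_i(\omega\cdot\tilde z_i)^2$ obeys the same bound for all real $\omega$.

Let the $\xi_i$ be independent Bernoulli$(\hat\rho_i)$ variables, with variances $\sigma_i^2\ge n^{-0.01}$. Conditioning on the event $E=\{\sum_i\xi_i\tilde z_i=t\}$ makes them uniform on the fiber. Let $W$ be the argument of the sine, and put $\beta_i=2\pi\omega\cdot\tilde z_i+a_i/\sqrt n$. Fourier inversion gives

$$\mathbb E[e^{\mathrm iW}\mathbb I_E]=\int_{[-1/2,1/2]^{d+1}}e^{2\pi\mathrm i\,\omega\cdot(\sum_i\hat\rho_i\tilde z_i-t)}\prod_i\mathbb Ee^{\mathrm i\beta_i(\xi_i-\hat\rho_i)}\,d\omega.$$

The $i$th factor has squared modulus $1-4\sigma_i^2\sin^2(\beta_i/2)$, so its modulus is at most $\exp(-8\sigma_i^2\|\beta_i/2\pi\|_{\mathbb T}^2)$. Use $\|x+y\|_{\mathbb T}^2\ge\frac12\|x\|_{\mathbb T}^2-y^2$ and (4). For $\|\omega\|_\infty>n^{-0.4}$, the integrand has modulus at most $\exp(-4n^{0.1}+\log^4n)\le e^{-n^{0.1}}$.

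For $\|\omega\|_\infty\le n^{-0.4}$, we have $\sum_i|\beta_i|^3\le n^{-0.2+o(1)}$. By (C1), the leading phase is at most $n^{-0.4+o(1)}$. Taylor expansion shows that the integrand equals

$$\exp\Big(-\tfrac12\sum_i\sigma_i^2\beta_i^2\Big)\big(1+O(n^{-1/6})\big).$$

The main term is real. Let $J$ be its integral over $\mathbb R^{d+1}$ when all $a_i=0$. Completing the square shows that its integral is at most $J$ for any $a_i$. Taking imaginary parts,

$$|\mathbb E[\sin(W)\mathbb I_E]|\le O(n^{-1/6})J+e^{-n^{0.1}}.$$

By the real version of (4), the region $\|\omega\|_\infty>n^{-0.4}$ contributes at most $e^{-n^{0.1}}$ to $J$. The same inversion with $a_i=0$ therefore gives $P(E)\ge(1-o(1))J-2e^{-n^{0.1}}$. Integrating over $\|\omega\|_\infty\le1/n$ shows that $J\ge n^{-(d+1)}=\exp(-n^{o(1)})$. Dividing the two bounds proves the claim. ∎

### Proof for proposition 4

**Short solutions exist.** Fix a group and a nonconstant column $j$. Split the group into $N_0^2$ subgroups of $N_0$ rows. We have $2^{N_0}>(N_0+1)^d$, so in each subgroup two distinct subsets have equal sums in all columns of $\tilde z$ other than $j$. Their difference is a nonzero $\Delta\in\{-1,0,1\}^{N_0}$. Choose it by a fixed rule that ignores column $j$, and put $S=\sum_i\Delta_iZ_{ij}$.

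Condition on all entries except $Z_{ij}$, for the first $i$ with $\Delta_i\neq0$. Then $S$ takes two consecutive values in $[-N_0,N_0]$, each with probability at least $\delta$. Hence there is an integer $s$ such that, unconditionally, both $s$ and $s+1$ have probability at least $\delta/(2N_0)$.

The subgroups are i.i.d., so both values occur except with probability $2e^{-\delta N_0/2}$. Subtracting the corresponding vectors represents $e_j$ with coefficients in $\{-1,0,1\}$. Since $N_0\ge\log^2n$, a union bound covers all groups and columns. Finally, $e_0=\tilde z_1-\sum_jz_{1j}e_j$, where $z_1$ is the group's first row.

With probability tending to one, every group thus has solutions $u^{(0)},\dots,u^{(d)}$ of norm at most $N^{3/2}=n^{o(1)}$. Without a time limit, exhaustive search supplies (C2).

**Finding short solutions.** Now let $d=o((\log n/\log\log n)^3)$, so that $\log N=O(\log\log n)$. We use two published algorithms.

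* Integer linear systems and their kernels can be computed in polynomial time (Kannan and Bachem 1979).
* For $\beta\ge2$, in a rational lattice of rank at most $w$, one can find a nonzero vector within a factor $\Gamma=\beta^{O(1+w/\beta)}$ of the shortest. This takes $\beta^{O(\beta)}$ times polynomial time (Schnorr 1987).

Take

$$\beta=\Big\lfloor\frac{\log n}{\log\log n}\Big\rfloor,\qquad w=\Big\lceil\sqrt{(d+1)\beta}\,\Big\rceil,\qquad A=N^{(d+1)/2}.$$

Schnorr's algorithm then takes time $n^{O(1)}$, and

$$\log\Gamma+\frac{\log A}{w}=O\Big(\big(1+\sqrt{d/\beta}\big)\log\log n\Big)=o(\log n).\tag{5}$$

For one group, let $K=\{u\in\mathbb Z^N:\sum_iu_i\tilde z_i=0\}$, of rank $p$. Restricting the support to initial segments gives nested lattices $K_1\subset\dots\subset K_p=K$, with $K_s$ of rank $s$.

Each satisfies $\det K_s\le A$. Indeed, an integer kernel has the same determinant as the lattice of integer vectors orthogonal to it. That lattice has a full-rank sublattice generated by at most $d+1$ binary columns, each of norm at most $\sqrt N$, so Hadamard's inequality applies.

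Choose independent vectors $b_1,\dots,b_p\in K$ in turn. At step $i$, project $K_{\min(i-1+w,\,p)}$ onto the orthogonal complement of $b_1,\dots,b_{i-1}$, all of which it contains. Use Schnorr's algorithm to find a short nonzero $b_i^*$ in this projection, and lift it to $b_i$ in the same sublattice. There are two cases.

* If $i-1+w\le p$, the projection has rank $w$. Its determinant is $\det K_{i-1+w}$ divided by the determinant of an integer lattice, and so is at most $A$. By Minkowski's theorem, $\|b_i^*\|\le\Gamma\sqrt w\,A^{1/w}$.
* Otherwise we are projecting all of $K$. Write $\mathbf 1_l$ for the unit vectors of $\mathbb Z^N$. The vectors $\mathbf 1_l-\sum_j\tilde z_{lj}u^{(j)}$ generate $K$ and have norm at most $N^3$. One of them has a nonzero projection, so $\|b_i^*\|\le\Gamma N^3$.

By (5), $\max_i\|b_i^*\|\le n^{o(1)}$.

Take any integer solution of $\sum_iu_i\tilde z_i=e_j$. Subtract integer multiples of $b_p,\dots,b_1$ in turn so that its coefficient along each $b_i^*$ is at most $1/2$ in absolute value (Babai 1986). Its component in the span of $K$ now has norm at most $n^{o(1)}$. Its orthogonal component equals that of $u^{(j)}$, so has norm at most $N^{3/2}$. This gives (C2).

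Reducing each lift against the earlier $b_i$ in the same way keeps bit lengths polynomial. We run the procedure with a polynomial time limit and verify its output, so the time bound holds on every input.

**The fit.** The logistic loss $F(h)=\sum_i\log(1+e^{h\cdot\tilde z_i})-h\cdot t$ is nonnegative, satisfies $F(0)\le n$, and has an $n(d+1)$-Lipschitz gradient. Gradient descent therefore reaches $\|\nabla F(h)\|_2\le1$ in $O(n^2d)$ steps.

At the true coefficients $h^\circ$, we have $\mathbb E\|\nabla F(h^\circ)\|^2\le n(d+1)$. So $\|\nabla F(h^\circ)\|\le n^{0.51}$ with probability tending to one. Let $v$ be the unit vector along $h-h^\circ$, and put $s=\min(\|h-h^\circ\|,(d+1)^{-1/2})$. Between $h^\circ$ and $h^\circ+sv$, each logit changes by at most $1$, so each variance is at least some $c_\delta>0$. Convexity and (4) give

$$1+n^{0.51}\ge v\cdot(\nabla F(h)-\nabla F(h^\circ))\ge c_\delta\,s\,n^{0.91}/(d+1).$$

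Thus $\|h-h^\circ\|\le n^{-0.4+o(1)}$. This proves the uniform error bound and the rest of (C1). ∎

### Proof for proposition 5

Let $G$ be standard normal in $\mathbb R^\nu$. Choose a smooth $\chi$, constant outside a compact set and with values in some $[\eta,1-\eta]$, $\eta>0$, such that

$$\mathbb E\chi(G)=\alpha,\qquad\mathbb E|\chi(G)-\mathbb I(\|G\|^2>\chi^2_{\nu,1-\alpha})|\le\epsilon/2.$$

To obtain it, smooth the indicator, adjust its radius, and mix it with the constant $\alpha$. The function $v(t,x)=\mathbb E\chi(x+\sqrt{1-t}\,G)$ has bounded derivatives and satisfies $\partial_tv+\frac12\operatorname{tr}\nabla^2v=0$. Choose $\tau$ so that $|\nabla v\cdot u|\le\eta/4$ for all $u\in[-2m\tau,2m\tau]^\nu$.

Let $g:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[\eta/2,1-\eta/2]$ and zero outside $[\eta/4,1-\eta/4]$. Put $S_b=U_1+\dots+U_b$, $H_0=\alpha$, and

$$H_b=H_{b-1}+g(H_{b-1})\,\nabla v\big(\tfrac{b-1}L,S_{b-1}\big)\cdot U_b,\qquad H=H_L.$$

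The recursion stays in $[0,1]$, and $H$ is Lipschitz. For independent centered $U_b$ it is a martingale, which proves (a).

In (b), the $U_b$ are symmetric. Since $|x-\tau\sin(x/\tau)|\le|x|^3/(6\tau^2)$, the difference $U_b-\sum_cG_{bc}$ has root mean square $O(L^{-3/2})$. It follows that $\operatorname{Cov}U_b=\mathrm{Id}/L+O(L^{-2})$ and $\mathbb E\|S_L-G\|=O(L^{-1/2})$. Also $\mathbb E\|U_b\|^4=O(L^{-2})$.

Let $H'_b$ follow the recursion with $g\equiv1$. By Taylor's theorem, the $b$th increment of $v(b/L,S_b)-H'_b$ is

$$\tfrac12\operatorname{tr}\big[\nabla^2v(\tfrac{b-1}L,S_{b-1})\,(U_bU_b^\top-\operatorname{Cov}U_b)\big]$$

plus a remainder of mean absolute size $O(L^{-3/2})$. The displayed terms are martingale differences with variance $O(L^{-2})$. Doob's inequality gives

$$\mathbb E\max_b|v(b/L,S_b)-H_b'|=O(L^{-1/2}).$$

When this maximum is at most $\eta/2$, the two recursions agree. Hence $\mathbb E|H-\chi(G)|=O(L^{-1/2})$, which proves (b). ∎

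### Proof for proposition 6

Fix $\epsilon$, $\tau$ and $L$ first. We define the fits and weights as the outputs of finite-precision routines, with rounding error at most $1/n$. Exactness uses only which data they depend on, so rounding does not affect it.

**Exactness.** Take any GLM null, and condition on $\mathbf z$, $\mathbf y$ and the pilot. The weights are then fixed and the blocks are independent. Condition further on $I$ and $t$ for one block and one contrast. The outcome of the certificate search is now fixed, and $\xi$ is uniform on its fiber. Hence that term of (2) has mean zero. Proposition 5(a) gives $\mathbb E[\phi\mid\mathbf z]=\alpha$. The final averaging preserves this identity.

**Power.** Take a sequence of nulls as in (a). The conditional covariances of $R_X$ and $R_Y$ are bounded below in terms of $\delta$, and hence so is $\Sigma$. The true weights $a_{ic}=\Sigma^{-1/2}(w_c(z_i)\otimes R_{y_i})$ are therefore bounded.

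Each set $I$ has size at least $n/\log n$ with probability tending to one. Given $I$, its rows are i.i.d. and $\delta^2$-spread, because selection has conditional probability between $\delta$ and $1$. By Proposition 4, with probability tending to one all searches succeed and all fits have uniform error at most $n^{-1/3}$. Category probabilities are smooth functions of the $\rho_c$, so also $\max_{i,c}\|\hat a_{ic}-a_{ic}\|=O_P(n^{-1/3})$.

Write $\rho_i=\rho_c(z_i)$ and $V^\circ_{bc}=n'^{-1/2}\sum_{i\in I}a_{ic}(\xi_i-\rho_i)$. Then $\sqrt{n'}\,(V_{bc}-V_{bc}^\circ)$ equals

$$\sum_i(\hat a_{ic}-a_{ic})(\xi_i-\rho_i)+\sum_ia_{ic}(\rho_i-\hat\rho_i)+\sum_i(\hat a_{ic}-a_{ic})(\rho_i-\hat\rho_i).$$

The first sum has independent centered terms given $\mathbf z,\mathbf y,I$ and the pilot. The second has independent centered terms given $(\mathbf x,\mathbf z)$. Both are $O_P(n^{1/6})$, and the third is $O_P(n^{1/3})$. Thus $V_{bc}-V^\circ_{bc}\to0$ in probability. The fiber averages in (2) tend to zero by Proposition 3.

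By (1), $\sum_cV^\circ_{bc}$ is $n'^{-1/2}\Sigma^{-1/2}$ times the sum of $R_X\otimes R_Y$ over block $b$. Its covariance is $\mathrm{Id}/L$. Along any subsequence on which the covariances converge, the central limit theorem shows that $(V^\circ_{bc})$ tends to a Gaussian array as in Proposition 5(b), with $C$ depending only on $\delta,k,r$.

The statistic of $\phi^Q$ equals $\|S\|^2+o_P(1)$, where $S=n^{-1/2}\Sigma^{-1/2}\sum_{i\le n}R_{x_i}\otimes R_{y_i}$. The root mean square of $S-\sum_{b,c}V_{bc}^\circ$ is $O(L^{-1/2})+o(1)$, and both vectors are asymptotically standard normal. For large $L$, it follows that

$$\limsup_n\mathbb E|\phi-\phi^Q|\le2\epsilon.$$

The bound holds along every sequence in the class, and hence uniformly over it. It survives the final averaging because $\phi^Q$ is invariant under both operations.

**Efficiency.** For $d=o((\log n/\log\log n)^3)$, all searches take polynomial time. The algorithm omits the fiber averages in (2). On every dataset, Proposition 3 bounds each omitted term by $O(n^{-1/6})$, since only certified contrasts occur. As $H$ is Lipschitz, the rejection probability changes by $O_\epsilon(n^{-1/6})$. A finite table evaluates $H$ to precision $\epsilon$, so the exponent of the running time does not depend on $\epsilon$.

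Letting $\epsilon\to0$ sufficiently slowly gives efficiency and (a) under the null. Contiguity carries the convergence of the bounded variable $|\phi-\phi^Q|$ over to the alternatives.

Finally, let $X,Y$ be categorical. Given $\mathbf z$, the statistic $T$ is complete and sufficient, so $\mathbb E[\phi\mid\mathbf z,T]=\alpha$. If the circuit has uniform error at most $\eta_n\to0$, its conditional size is at most $\alpha+\eta_n$. Retain each of its rejections with a dyadic probability that is at most $\alpha/(\alpha+\eta_n)$ and tends to one. The resulting circuit is conditionally valid and still satisfies (a). ∎
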